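# Drift estimation for Hawkes-driven diffusions at the edge of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a one-dimensional diffusion whose jumps are driven by an observed multivariate exponential Hawkes process with positive weights. Dion and Lemler estimate its drift at the classical rate when the spectral radius $\rho$ of the offspring matrix is fixed and less than one. We determine how far this condition can be relaxed.

Suppose that the Hawkes process starts from an empty history and that the jump map has a trapping region. The latter holds, for instance, if the bounded jump coefficient has constant sign and is not identically zero on the estimation interval. For a small enough sampling step, the minimax integrated risk over dissipative drifts of smoothness $s\ge1$ is then of order $S^{-2s/(2s+1)}$, uniformly in $\rho\ge0$, where $S$ is an explicit effective horizon. At $\rho=1$, a record of length $T$ gives $S\asymp T^{1-\kappa}$, $\log T$ or $1$, according as an explicit exponent $\kappa$ of the network is below, equal to or above one. We also give an example without a trapping region in which the classical rate survives at $\rho=1$ exactly when the sampling step is $O(1/T)$.

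*Keywords:* Minimax lower bound. Diffusion. Critical Hawkes process. Model selection.

**AMS Classification:** 62G05, 62M05, 60G55, 60J80.

## 1 Introduction

This paper concerns the jump-diffusion
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+a(X_{t-})\,d\bar N_t,\qquad \bar N=\sum_{j=1}^M N^{(j)},\tag{1.1}$$
where $N$ is an $M$-dimensional linear Hawkes process and $W$ is an independent Brownian motion. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$ and the jump times of $N$ up to $T=n\Delta$. The aim is to estimate $b$ on a compact interval $A$.

Dion and Lemler (2020) obtain the rate $T^{-2s/(2s+1)}$ in empirical norm for a drift of smoothness $s$. They assume stationarity, $\Delta=o(1/T)$, and a fixed spectral radius $\rho<1$. This is also the rate without jumps. We ask what becomes of it when $\rho$ approaches, reaches or exceeds one.

### 1.1 Motivation

In the neuronal reading of (1.1), $X$ is the membrane potential of one cell and $N$ records the spikes of the surrounding network. In the financial reading, $N$ is a flow of news or orders, and values of $\rho$ close to one are of particular interest (Jaisson and Rosenbaum, 2015).

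Since $N$ is observed and its law does not involve $b$, one might expect its parameters to have little effect on the estimation of $b$. However, a very active network prevents $X$ from exploring $A$. Some parts of $A$ are then visited essentially only when the whole network falls silent, so the frequency of these silences determines the rate.

### 1.2 State of the art

For ergodic diffusions, minimax rates and penalized least squares estimators are due to Hoffmann (1999) and Comte et al. (2007). For model (1.1), ergodicity is proved in Dion et al. (2020). The volatility and the jump coefficient are estimated in Amorino et al. (2022), and the stationary density in Amorino et al. (2024). These works keep the Hawkes process fixed and stable. We know of no earlier risk bound for (1.1) that is uniform near $\rho=1$ or valid for $\rho\ge1$.

For null recurrent scalar diffusions, it is known that the occupation time replaces $T$ in the rate (Delattre and Hoffmann, 2002; Loukianova and Loukianov, 2008). We follow the same principle. Here, however, $X$ is not Markov, and the occupation time has to be identified from the jump dynamics.

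Nearly critical and critical Hawkes processes with light tails have square-root diffusion limits (Jaisson and Rosenbaum, 2015; Horst and Xu, 2024). So do critical multitype branching processes with immigration (Danka and Pap, 2016). Our threshold $\kappa=1$ is the classical recurrence threshold for critical branching with immigration (Pakes, 1971; Zubkov, 1972). Herrera-Marín (2026, Remark 4.8) meets a threshold of this type in the Fisher information for the baseline of the Hawkes process itself.

### 1.3 Main contribution

Put $\gamma=2s/(2s+1)$. Take an empty initial history, bounded Lipschitz $a$ and $\sigma$, an elliptic $\sigma$, and a jump map with a trap (Assumption 2.2). We prove that the minimax risk $\mathcal R$ in $\mathbb L^2(A)$ satisfies
$$c\,S^{-\gamma}\le\mathcal R\le C\,(S^{-\gamma}+\Delta),$$
where $S$ is given by (2.2) and the constants do not depend on $\rho$, $n$ or $\Delta$. In this setting, uniformly consistent estimation extends to $\rho=1$ exactly when $\kappa\le1$, and never to a fixed $\rho>1$.

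The lower bound holds even if the whole path is observed and everything except $b$ is known. A version of it holds in the stationary regime of Dion and Lemler. The upper bound needs no trap, and is attained by an estimator that adapts to $s$ and does not use the Hawkes parameters.

The trap cannot be omitted from the lower bound. For one sign-reversing jump map and $\rho=1$, the rate $T^{-\gamma}$ is attainable if and only if $T\Delta=O(1)$, whatever $\kappa$ is.

### 1.4 Plan of the paper

Section 2 presents the model and two probabilistic estimates. Section 3 gives the estimator and the risk bounds, and Section 4 gives examples. Section 5 is a discussion. The proofs are in Section 6, and the published results they use are stated in Section 7.

## 2 Framework and assumptions

### 2.1 The Hawkes process

Fix $\alpha>0$, $\xi\in(0,\infty)^M$ and an $M\times M$ matrix $H$ with positive entries and spectral radius one. For $\rho\ge0$, the intensity of $N^{(j)}$ is
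$$\lambda^{(j)}_t=\xi_j+\rho\sum_{i=1}^M H_{ij}\int_{(0,t)}\alpha e^{-\alpha(t-r)}\,dN^{(i)}_r .$$
The offspring matrix is thus $\rho H$. Except in Section 3.3, the history is empty and $X_0=0$. There is no stationary regime when $\rho\ge1$.

Let $u,v$ be positive vectors with $u^\top H=u^\top$, $Hv=v$ and $u\cdot v=1$. Define
$$\kappa=\frac{2\,\xi\cdot v}{\alpha\sum_i u_iv_i^2}.\tag{2.1}$$
The *effective horizon* is
$$S=S(\rho,T)=1+T(1-\rho)_+^{\kappa}+\int_0^{T_*}\frac{dt}{(1+t)^{\kappa}},\qquad T_*=\min\Big(T,\frac1{(\rho-1)_+}\Big),\tag{2.2}$$
with $1/0=\infty$. Throughout, $T\ge1$ and $\Delta\le1/4$.

### 2.2 General model assumptions

**Assumption 2.1.** The functions $a$ and $\sigma$ are Lipschitz, $|a|\le a_1$, and $0<\sigma_0\le\sigma\le\sigma_1$.

Fix $s\ge1$, $B>\mu>0$ and $r_0$ with $A\subset(-r_0,r_0)$. The class $\mathcal B_s$ consists of the functions $b:\mathbb R\to\mathbb R$ such that:

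1. $b$ is $B$-Lipschitz and $|b(0)|\le B$;
2. $xb(x)\le-\mu x^2$ for $|x|>r_0$;
3. with $k=\lceil s\rceil-1$, we have $|b^{(k)}(x)-b^{(k)}(y)|\le B|x-y|^{s-k}$ on $A$.

Write $\|\cdot\|$ for the norm of $\mathbb L^2(A)$. The minimax risk is
$$\mathcal R=\inf_{\tilde b}\sup_{b\in\mathcal B_s}\mathbb E_b\|\tilde b-b\|^2 .$$

A jump moves $X$ from $x$ to $g(x)=x+a(x)$. The lower bounds of Section 3 use a trapping region of $g$, in the sense of Conley (1978).

**Assumption 2.2.** There is a closed set $F\subset\mathbb R$ with bounded boundary such that $g(F)\subset\operatorname{int}F$ and $\partial F\cap A\ne\emptyset$.

Suppose that $a(x_0)\neq0$ for some $x_0\in A$. Then Assumption 2.2 holds if $a$ has constant sign, and also if $g$ is nondecreasing. It suffices to take $F=[x_0,\infty)$ when $a(x_0)>0$, and $F=(-\infty,x_0]$ otherwise.

Constants $c,C>0$, including those implicit in $\asymp$ and $O(\cdot)$, may depend on the objects fixed above. They never depend on $\rho$, $n$, $\Delta$ or $b\in\mathcal B_s$.

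### 2.3 First results on the model

Let
$$G_t=\int_{(0,t]}e^{-\mu(t-r)}\,d\bar N_r .$$
Call an integer $i\in[1,T]$ *quiet* if $G_i<e^{-\mu}$. In that case $[i-1,i]$ contains no jump and $G_{i-1}<1$. Let $L$ be the number of quiet integers.

The first result shows that $S$ measures the silent time of the network.

**Proposition 2.3.** For all $\rho\ge0$:

(i) $\int_0^T\mathbb P(\bar N(t,t+r]=0)\,dt\le Cr^{-\kappa}S$ for $0<r\le1$;

(ii) $\mathbb P(L<k)\le Ck/S$ for every integer $k\ge1$.

The second shows that $X$ needs silences in order to approach the boundary of the trap.

**Proposition 2.4.** Under Assumptions 2.1 and 2.2, there is an interval $J\subset A$ of positive length such that, for all $b\in\mathcal B_s$,
$$\mathbb E_b\int_0^T\mathbf 1_J(X_t)\,dt\le1+C\int_0^1r^{\kappa}\int_0^T\mathbb P(\bar N(t,t+r]=0)\,dt\,dr .$$
This holds for any simple, locally finite point process $\bar N$ and any $X_0$, provided $(W_t)_{t\ge0}$ is independent of $(\bar N,X_0)$.

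## 3 Estimation of the drift function

### 3.1 Estimator and spaces of approximation

We apply penalized least squares, as in Comte et al. (2007) and Dion and Lemler (2020), to the quiet part of the record only.

Let $\nu=\lfloor1/(4\Delta)\rfloor$, so that $\nu\Delta\ge1/8$. Each interval $[i-\frac12,i]$ contains at least $2\nu-1$ sampling intervals $(k\Delta,(k+1)\Delta]$. For each quiet $i$ keep the first $\nu$ of them, and let $\mathcal K$ be the resulting set of $\nu L$ indices $k$. Put $Y_k=(X_{(k+1)\Delta}-X_{k\Delta})/\Delta$.

Fix an integer $\bar s\ge s$. Let $\mathcal S_m$ be the space of piecewise polynomials of degree less than $\bar s$ on the regular partition of $A$ into $2^m$ cells, extended by zero outside $A$. Its dimension is $D_m=\bar s2^m$.

Let $(\hat m,\hat b_{\hat m})$ minimize
$$\frac1{\nu L}\sum_{k\in\mathcal K}\big(Y_k-h(X_{k\Delta})\big)^2+\operatorname{pen}(m),\qquad \operatorname{pen}(m)=c_{\rm pen}\frac{D_m}{L},\tag{3.1}$$
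over $m\ge0$ with $2^m\le\sqrt L$ and $h\in\mathcal S_m$. The final estimator $\hat b$ is $\hat b_{\hat m}$ truncated at $\pm B(1+r_0)$. If $L=0$, set $\hat b=0$.

### 3.2 Risk bounds

**Theorem 3.1.** Grant Assumption 2.1. If $c_{\rm pen}$ exceeds a constant that depends neither on $s\in[1,\bar s]$ nor on the Hawkes parameters, then for all $\rho\ge0$,
$$\sup_{b\in\mathcal B_s}\mathbb E_b\|\hat b-b\|^2\le C(S^{-\gamma}+\Delta).$$

**Theorem 3.2.** Grant Assumptions 2.1 and 2.2. For all $\rho\ge0$ and every estimator $\tilde b$ based on the continuous record $(X_t,N_t)_{0\le t\le T}$,
$$\sup_{b\in\mathcal B_s}\mathbb E_b\|\tilde b-b\|^2\ge cS^{-\gamma}.$$

Together with (2.2), the two theorems give the following.

**Corollary 3.3.** Grant Assumptions 2.1 and 2.2. Then $\mathcal R\asymp S^{-\gamma}$ whenever $\Delta\le S^{-\gamma}$. Under this condition, for $\rho=1$ and $T\ge2$,
$$\mathcal R\asymp\begin{cases}T^{-(1-\kappa)2s/(2s+1)},&\kappa<1,\\ (\log T)^{-2s/(2s+1)},&\kappa=1,\\ 1,&\kappa>1.\end{cases}$$
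For fixed $\rho$, as $T\to\infty$ and $\Delta\to0$, we have $\mathcal R\to0$ if and only if either $\rho<1$, or $\rho=1$ and $\kappa\le1$.

Below criticality, a long record is worth a fraction of order $(1-\rho)^\kappa$ of its length. Above criticality, observing beyond time $1/(\rho-1)$ does not improve the order of the risk.

### 3.3 The stationary regime

The loss of information is not caused by the empty history. Let $\rho<1$ and suppose, as Dion and Lemler do, that $(X,\lambda)$ is stationary. We extend it to all real times. The proof below uses only drifts $-\mu x+h(x)$ with $h$ smooth and supported in $A$. For these, Dion et al. (2020) construct the stationary regime under their regularity conditions on $\sigma$.

**Theorem 3.4.** Grant Assumptions 2.1 and 2.2. In the stationary regime, every estimator $\tilde b$ based on $(X_t)_{0\le t\le T}$ and the whole process $N$ satisfies
$$\sup_{b\in\mathcal B_s}\mathbb E_b\|\tilde b-b\|^2\ge c\Big(T(1-\rho)^\kappa+\log^{2s+1}\frac e{1-\rho}\Big)^{-\gamma}.$$

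Hence the constant in any bound of order $T^{-\gamma}$ on the integrated risk must grow at least like $(1-\rho)^{-\kappa\gamma}$ as $\rho\uparrow1$.

## 4 Examples

### 4.1 Values of the exponent

If all entries of $H$ equal $1/M$, then $\kappa=2\sum_j\xi_j/\alpha$. The condition $\kappa\le1$ says that the network produces on average at most half a spontaneous spike per mean delay $1/\alpha$.

The first three simulation models of Dion and Lemler use $a(x)=\min(|x|,5)$, which satisfies Assumption 2.2. Their network has $\alpha=5$, $\xi=(0.5,0.5)$ and weights $\left(\begin{smallmatrix}0.2&0.3\\0.5&0.4\end{smallmatrix}\right)$. Here $v=(3,5)$, $u=(1,1)/8$ and $\kappa=32/85$. If the weights are scaled up to $\rho=1$, then $S\asymp T^{53/85}$. If the baselines are also tripled, no estimator is uniformly consistent.

### 4.2 A jump map without a trap

Take $A=[-1,1]$, $\sigma\equiv1$ and
$$a(x)=-2\max(-3,\min(x,3)).\tag{4.1}$$
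Then $g$ is odd, $g(x)=-x$ on $[-3,3]$, and $|g(x)|\le|x|$ everywhere. Let
$$\|h\|_n^2=\frac1n\sum_{k=1}^n(h^2\mathbf 1_A)(X_{k\Delta})$$
be the empirical norm used by Dion and Lemler.

**Theorem 4.1.** In this example let $\rho=1$, with any value of $\kappa$.

(i) We have $\mathcal R\le C(1/T+\Delta)^\gamma$.

(ii) If $T\Delta\to\infty$, then $T^\gamma\mathcal R\to\infty$. The same holds for the minimax risk with loss $\|\tilde b-b\|_n^2$.

Dion and Lemler assume $\Delta=o(1/T)$ to make a discretization term negligible. For this critical model, $\Delta=O(1/T)$ is necessary for any estimator to reach their rate.

## 5 Discussion

We have found two obstructions to drift estimation near instability. With a trap, the process avoids part of $A$, and faster sampling cannot help. With the map (4.1), the process keeps visiting all of $A$, but the jumps average out the even part of the drift between observations.

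Theorems 3.2 and 3.4 concern the integrated risk. They do not contradict the oracle inequality of Dion and Lemler, since the empirical norm gives little weight to a region that is rarely visited.

We do not claim that the term $\Delta$ in Theorem 3.1 is optimal, and for a stationary start we prove only the lower bound. General jump maps without a trap, inhibition and heavy-tailed kernels are not treated.

## 6 Proofs

Let $\mathcal G_t$ be generated by the whole process $N$ and by $(X,W)$ up to time $t$. Then $W$ is a $(\mathcal G_t)$-Brownian motion. Conditionally on $N$, the jump times are deterministic.

### 6.1 Preliminary result

We use the cluster representation of Hawkes and Oakes (1974). Immigrants of type $j$ arrive on $(0,\infty)$ at Poisson rate $\xi_j$. A point of type $i$ has a Poisson number of children of type $j$, with mean $\rho H_{ij}$, after independent exponential delays of rate $\alpha$. Thinning the children shows that $N$ is stochastically increasing in $\rho$.

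A point is *pending* at time $t$ if it occurs after $t$ and has a parent that occurs by time $t$. Let $Q_t$ be the number of pending points. Given the past and the types of the pending points, their residual delays are independent exponentials of rate $\alpha$. When $Q_t=0$, the process starts afresh.

Put $\varepsilon=\rho-1$ and $\Psi(t)=\int_0^te^{\alpha\varepsilon r}dr$.

**Lemma 6.1.** There are $\varepsilon_0\in(0,1/2]$ and $C_0$ with the following property. Let $|\varepsilon|\le\varepsilon_0$, $\theta\in(0,1]$, $\vartheta\in[0,\theta]$ and $t\ge0$, and set $\Lambda=\log(1+\theta\Psi(t))$. Then, with $0^0=1$,
$$\Big|\log\mathbb E\big[(1-\theta)^{Q_t}e^{-\vartheta G_t}\big]+\kappa\Lambda\Big|\le C_0(1+|\varepsilon|\Lambda).$$

*Proof.* Let $1-f_i(t)$ be the same expectation for the family of a single point of type $i$ at time $0$, that point included. Let $1-q_i(t)$ be the expectation for the family of a single point of type $i$ that is pending at time $0$.

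By the Poisson exponential formula, the logarithm in the statement equals $-\int_0^t\xi\cdot f$. The same formula, and conditioning on the delay, give
$$f_i=1-\exp(-\vartheta e^{-\mu t}-w_i),\qquad w=\rho Hq,\qquad \dot q=\alpha(f-q),\qquad q_i(0)=\theta .$$
In particular $0<q_i\le1$. With $\psi(x)=e^{-x}-1+x$ applied coordinatewise,
$$f=w-\psi(w)+\delta,\qquad 0\le\delta_i(t)\le\theta e^{-\mu t}.$$
Write $y=u\cdot q$ and $z=q-yv$. Since $H$ is positive, $w_i\asymp y$. Hence $\beta:=u\cdot\psi(w)/y^2\asymp1$.

*Step 1: the Perron component.* We have $\dot y=\alpha(\varepsilon y-\beta y^2+u\cdot\delta)$. Therefore $U(t)=y(0)e^{\alpha\varepsilon t}/y(t)$ satisfies $U(0)=1$ and
$$\dot U=\alpha\beta\,y(0)e^{\alpha\varepsilon t}-\alpha\frac{u\cdot\delta}{y}\,U.\tag{6.1}$$
Dropping the last term gives $U\le C(1+\theta\Psi)$. It follows that $\theta/y\le C(1+t)e^{\alpha|\varepsilon|t}$.

If $\alpha\varepsilon_0\le\mu/2$, we deduce that $\int_0^\infty u\cdot\delta/y\le C$. Variation of constants in (6.1) then yields $U\asymp1+\theta\Psi$. Dividing (6.1) by $U$ and integrating, we obtain
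$$\alpha\int_0^t\beta y=\Lambda+O(1).\tag{6.2}$$

We also have
$$y\le \frac{Ce^{\alpha\varepsilon t}}{1+\Psi(t)}\le C\Big(|\varepsilon|+\frac1{1+t}\Big).$$
For the last inequality, use $1+\Psi\ge(1+t)e^{\alpha\varepsilon t}$ when $\varepsilon\le0$. When $\varepsilon>0$, use $e^{\alpha\varepsilon t}=1+\alpha\varepsilon\Psi$ and $\Psi\ge t$. Thus $y^2\le C(|\varepsilon|y+(1+t)^{-2})$, and (6.2) gives
$$\int_0^t(y^2+|\varepsilon|y)\le C(1+|\varepsilon|\Lambda).\tag{6.3}$$

*Step 2: the other components.* The vector $z$ lies in the $H$-invariant space $u^\perp$, and
$$\dot z=\alpha(\rho H-I)z+O(y^2+e^{-\mu t}).$$
By Perron's theorem, the restriction of $H$ to $u^\perp$ has spectral radius less than one. For small $\varepsilon_0$, the norm of $e^{\alpha t(\rho H-I)}$ on this space is therefore at most $Ce^{-ct}$. Hence
$$\int_0^t|z|\le C\Big(1+\int_0^ty^2\Big).\tag{6.4}$$

*Step 3: conclusion.* Let $E=|\varepsilon|y+y^2+|z|+e^{-\mu t}$. Since $w=yv+O(|\varepsilon|y+|z|)$ and $w=O(y)$,
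$$\xi\cdot f=(\xi\cdot v)y+O(E),\qquad \beta y=\frac y2\sum_iu_iv_i^2+O(E).$$
By (2.1), $\xi\cdot f=\kappa\alpha\beta y+O(E)$. Integrate this identity and apply (6.2)–(6.4). $\square$

### 6.2 Proof of Proposition 2.3

Decrease $\varepsilon_0$ so that $C_0\varepsilon_0\le\kappa/2$. We have $S\asymp T$ for $\rho\le1-\varepsilon_0$ and $S\asymp1$ for $\rho\ge1+\varepsilon_0$. In these two ranges each assertion is either trivial or follows from the endpoint case by monotonicity in $\rho$. So assume $|\varepsilon|\le\varepsilon_0$.

For $t\le T_*$, the quantity $|\varepsilon|\Psi(t)$ is bounded, and so is the error in Lemma 6.1. In the same range,
$$(1+\Psi(t))^{-\kappa}\asymp(1+t)^{-\kappa}+(1-\rho)_+^\kappa .$$
Consequently
$$S\asymp1+\int_0^{T_*}(1+\Psi(t))^{-\kappa}dt.\tag{6.5}$$

**(i)** If $(t,t+r]$ is silent, no pending point occurs in it. Apply Lemma 6.1 with $\theta=1-e^{-\alpha r}\ge cr$ and $\vartheta=0$:
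$$\mathbb P(\bar N(t,t+r]=0)\le\mathbb E(1-\theta)^{Q_t}\le Cr^{-\kappa}(1+\Psi(t))^{-\kappa+C_0|\varepsilon|}.$$
The integral over $[0,T_*]$ is at most $Cr^{-\kappa}S$.

If $T>T_*$, then $T_*=1/\varepsilon$ and $\Psi(t)\ge ce^{\alpha\varepsilon t}/\varepsilon$ for $t\ge T_*$. The remaining integral is at most $Cr^{-\kappa}\varepsilon^{\kappa-1}\le Cr^{-\kappa}S$.

**(ii)** Use Lemma 6.1 with $\theta=1$ and $\vartheta\in\{0,1\}$. For $t\le T_*$ and a large constant $K$,
$$\mathbb P(Q_t=0,\ G_t\le K)\ge\mathbb E[e^{-G_t};Q_t=0]-e^{-K}\mathbb P(Q_t=0)\ge c(1+\Psi(t))^{-\kappa}.$$
Let $\eta_0=e^{-\mu}(1-e^{-\mu})$, and fix an integer $j_0\ge1$ with $Ke^{-\mu j_0}\le\eta_0$. Requiring in addition that no immigrant arrives in $(t,t+j_0]$ gives
$$\mathbb P(Q_{t+j_0}=0,\ G_{t+j_0}\le\eta_0)\ge c(1+\Psi(t))^{-\kappa}.\tag{6.6}$$

We now use regeneration at times when all clusters have ended, an idea developed for stable Hawkes processes by Graham (2021). Set $\tau_0=0$, and let $\tau_{k+1}$ be the first integer $i>\tau_k$ such that
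$$Q_i=0\quad\text{and}\quad\int_{(\tau_k,i]}e^{-\mu(i-r)}d\bar N_r\le\eta_0 .$$
This is a renewal process whose increments may be infinite. For finite $\tau_k$ we have $G_{\tau_k}<\eta_0/(1-e^{-\mu})=e^{-\mu}$. Hence
$$L\ge L':=\#\{k\ge1:\tau_k\le T\}.$$
Every integer $i\ge1$ with $Q_i=0$ and $G_i\le\eta_0$ is a renewal time. Summing (6.6) over the integers $0\le t\le T_*-j_0$ and using (6.5) gives $1+\mathbb EL'\ge cS$.

Truncate each increment at $T$. The first $L'+1$ truncated increments sum to at most $2T$, so Wald's identity gives
$$(1+\mathbb EL')\,\mathbb E[\tau_1\wedge T]\le2T.$$
If $L'<k$, the first $k$ truncated increments sum to at least $T$. By Markov's inequality,
$$\mathbb P(L<k)\le\frac{k\,\mathbb E[\tau_1\wedge T]}T\le\frac{2k}{1+\mathbb EL'}\le\frac{Ck}S.\qquad\square$$

### 6.3 Proof of Proposition 2.4

Since $a$ is bounded and continuous, $g(F)$ is closed. It is disjoint from the compact set $\partial F$, so $3\eta:=\operatorname{dist}(g(F),\partial F)>0$. Put
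$$F_0=\{x\in F:\operatorname{dist}(x,\partial F)\ge2\eta\}.$$
As $g$ is Lipschitz, there is $\eta'\in(0,\eta)$ such that $g(x)\in F_0$ whenever $\operatorname{dist}(x,F)\le2\eta'$. Choose an interval $J\subset A$ of positive length whose points are all within $\eta'$ of $\partial F$. Let $K$ be a compact interval containing every point within $2\eta$ of $\partial F$.

The jump times cut $[0,T]$ into *gaps*, on each of which $X$ is continuous. Call a gap *active* if, during it, $X$ takes two values in $K$ that differ by at least $\eta'$. Continuity gives two facts.

- If an inactive gap meets $J$, then $X$ stays within $2\eta'$ of $\partial F$ during that gap. The next gap therefore starts in $F_0$.
- If an inactive gap starts in $F_0$, then $X$ stays in $F$, at distance more than $\eta$ from $\partial F$. This gap misses $J$, and the next one starts in $F_0$.

So after an inactive gap meets $J$, no gap meets $J$ until an active gap occurs. The number of gaps that meet $J$ is at most one plus twice the number of active gaps.

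Condition on the jump times and consider a gap of length $\ell\le1$. If it is active, then $X$ moves by at least $\eta'/2$ from its position at its first visit to $K$ in that gap. On the $\eta'$-neighbourhood of $K$, the drift is bounded uniformly over $\mathcal B_s$. The Burkholder–Davis–Gundy and Markov inequalities, with a high enough moment, bound the probability of this event by $C\ell^{\kappa+2}$.

Count the gaps longer than one at their full length. If $\ell_1,\ell_2,\dots$ are the lengths of the gaps, we obtain
$$\mathbb E_b\int_0^T\mathbf 1_J(X_t)dt\le1+C\,\mathbb E\sum_i\min(\ell_i,\ell_i^{\kappa+2})\le1+C\int_0^T\mathbb E(1\wedge R_t)^{\kappa+1}dt,$$
where $R_t$ is the time from $t$ to the next jump. Finally,
$$\mathbb E(1\wedge R_t)^{\kappa+1}=(\kappa+1)\int_0^1r^\kappa\,\mathbb P(\bar N(t,t+r]=0)\,dr.\qquad\square$$

### 6.4 Proof of Theorem 3.1

Let $V(x)=\sqrt{1+x^2}$. For $b\in\mathcal B_s$ we have $bV'+\frac12\sigma^2V''\le-\mu V+C$. A jump increases $V$ by at most $a_1$. By Itô's formula, for $t'\le t$,
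$$\mathbb E[V(X_t)\mid\mathcal G_{t'}]\le e^{-\mu(t-t')}V(X_{t'})+C+a_1G_t.\tag{6.7}$$

To cover Theorem 4.1 as well, we allow any selection of integers $1\le i_1<\dots<i_L\le T$, together with $\nu$ grid points in each $[i_l-\frac12,i_l]$. The selection must depend on $N$ only. We again write $\mathcal K$ for the set of selected indices, and put $V_l=V(X_{i_l-1})$. We need two conditions.

**(D1)** $\mathbb E[V_1\mid N]\le C$, and $\mathbb E[V_{l+1}\mid\mathcal G_{i_l-1}]\le e^{-\mu}V_l+C$.

**(D2)** For every $R$ there is $c>0$ such that, for all intervals $I\subset A$ and all $t\in[i_l-\frac12,i_l]$,
$$\mathbb P(X_t\in I\mid\mathcal G_{i_l-1})\ge c|I|\mathbf 1_{\{V_l\le R\}}.$$

For the quiet integers, (D1) follows from (6.7) and $G_{i_l-1}<1$. Condition (D2) follows from Lemma 7.1(i), since $[i_l-1,i_l]$ contains no jump.

In the next two lemmas, probabilities and expectations are conditional on $N$.

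**Lemma 6.2.** Assume (D1), (D2) and $L\geq1$. With probability at least $1-C/L$, every interval $I\subset A$ with $|I|\ge L^{-3/4}$ contains at least $c|I|\nu L$ of the points $X_{k\Delta}$, $k\in\mathcal K$.

*Proof.* We may assume that $L$ is large. For a large constant $R$, put $\chi_l=\mathbf 1_{\{V_l\le R\}}$. Since $V\ge1$, condition (D1) gives
$$\mathbb E[V_{l+1}\mid\mathcal G_{i_l-1}]\le V_l\exp(-\mu/2+C_1\chi_l).$$
Thus $V_l\exp\sum_{j<l}(\mu/2-C_1\chi_j)$ is a supermartingale. By Markov's inequality,
$$\mathbb P\Big(\sum_l\chi_l\le\frac{\mu L}{4C_1}\Big)\le Ce^{-\mu L/4}.$$

Cut $A$ into cells of a common length $\eta\in[L^{-3/4}/6,L^{-3/4}/3]$. Fix a cell and a rank $p\le\nu$. Let $n_p$ be the number of indices $l$ for which $X$ lies in this cell at the $p$-th selected grid point of $[i_l-\frac12,i_l]$.

Successive conditioning and (D2) give $\mathbb E\exp(-n_p+c\eta\sum_l\chi_l)\le1$. Therefore
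$$\mathbb P(n_p\le c'\eta L)\le Ce^{-cL^{1/4}}.$$
Call the rank $p$ good if $n_p>c'\eta L$ for every cell. By a union bound, each rank is good with probability at least $1-C/L$. By Markov's inequality, at least half of the ranks are good with probability at least $1-2C/L$. To conclude, note that $I$ contains at least $|I|/(3\eta)$ cells. $\square$

**Lemma 6.3.** Assume (D1) and (D2), and suppose that no interval $(k\Delta,(k+1)\Delta]$ with $k\in\mathcal K$ contains a jump. If $c_{\rm pen}$ is large enough, the estimator built from (3.1) satisfies
$$\mathbb E\|\hat b-b\|^2\le C\big((1+L)^{-\gamma}+\Delta\big).$$

*Proof.* The loss is bounded, so we may assume that $L$ is large. Write $\|h\|_{\mathcal K}^2=(\nu L)^{-1}\sum_{k\in\mathcal K}h^2(X_{k\Delta})$.

*Comparison of norms.* Cut each cell of the finest partition used in (3.1) into $2\bar s$ equal parts $I$. Each part has length at least $L^{-3/4}$. For $h$ in any of the models,
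$$\|h\|^2\le C\sum_I|I|\inf_Ih^2 .$$
This follows by Lagrange interpolation, within each cell, at minimizers of $h^2$ on every second part. Hence, on the event $\mathcal E$ of Lemma 6.2,
$$\|h\|_{\mathcal K}^2\ge c_0\|h\|^2\quad\text{for all such }h.\tag{6.8}$$

*The regression.* For $k\in\mathcal K$ we have $Y_k=b(X_{k\Delta})+I_k+Z_k$, where
$$I_k=\frac1\Delta\int_{k\Delta}^{(k+1)\Delta}\big(b(X_t)-b(X_{k\Delta})\big)dt,\qquad Z_k=\frac1\Delta\int_{k\Delta}^{(k+1)\Delta}\sigma(X_t)dW_t .$$
There is no jump in this interval and $b$ is Lipschitz, so $\mathbb E[I_k^2\mathbf 1_A(X_{k\Delta})]\le C\Delta$.

*The noise.* Set
$$\zeta(h)=\frac1{\nu L}\sum_{k\in\mathcal K}h(X_{k\Delta})Z_k,\qquad \zeta_m^2=\sup_{0\neq h\in\mathcal S_m}\frac{\zeta(h)^2}{\|h\|_{\mathcal K}^2+\|h\|^2},\qquad \tau=\frac{\nu L\Delta}{\sigma_1^2}\ge\frac L{8\sigma_1^2}.$$
We use the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). The variable $\tau\zeta(h)$ is the terminal value of a continuous martingale whose bracket is at most $\tau\|h\|_{\mathcal K}^2$. Hence
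$$\mathbb E\exp\big(\tau\zeta(h)-\tau\|h\|_{\mathcal K}^2/2\big)\le1.$$
Integrate this inequality over $h\in\mathcal S_m$, with independent $\mathcal N(0,1/\tau)$ coordinates in an orthonormal basis. This gives
$$\mathbb E\big[\det(\mathrm{Id}+\Gamma_m)^{-1/2}e^{\tau\zeta_m^2/2}\big]\le1,$$
where $\Gamma_m$ is the matrix of the quadratic form $\|\cdot\|_{\mathcal K}^2$.

In the piecewise Legendre basis, $\log\det(\mathrm{Id}+\Gamma_m)\le\operatorname{tr}\Gamma_m\le\phi D_m$, with $\phi=\bar s/|A|$. So the variable
$$\Xi=\max_m\big(\tau\zeta_m^2-(\phi+1)D_m\big)_+$$
satisfies $\mathbb E\Xi\le2\sum_me^{-D_m/2}\le C$.

*Model selection.* Fix $m$. By Taylor's formula there is $b_m\in\mathcal S_m$ with $\sup_A|b-b_m|\le C2^{-ms}$. Put $h=\hat b_{\hat m}-b_m\in\mathcal S_{m\vee\hat m}$ and
$$e_m^2=\frac1{\nu L}\sum_{k\in\mathcal K}\big((b-b_m)(X_{k\Delta})+I_k\big)^2\mathbf 1_A(X_{k\Delta}).$$
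The minimization in (3.1) gives
$$\|h\|_{\mathcal K}^2\le2e_m\|h\|_{\mathcal K}+2\zeta(h)+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$
On $\mathcal E$, use (6.8) and $2xy\le x^2/4+4y^2$ to obtain
$$\frac{c_0}2\|h\|^2\le4e_m^2+\frac{4(1+c_0^{-1})}\tau\big((\phi+1)(D_m+D_{\hat m})+\Xi\big)+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$
If $c_{\rm pen}\ge32\sigma_1^2(1+c_0^{-1})(\phi+1)$, the terms in $D_{\hat m}$ have a nonpositive sum.

Truncation cannot increase the error, and $\mathcal E^c$ contributes at most $C/L$. Thus
$$\mathbb E\|\hat b-b\|^2\le C\big(2^{-2ms}+2^m/L+\Delta\big).$$
Take the largest $m$ with $2^m\le L^{1/(2s+1)}$. $\square$

It remains to average over $N$. Since $\gamma<1$, Proposition 2.3(ii) gives
$$\mathbb E(1+L)^{-\gamma}=\gamma\int_1^\infty x^{-\gamma-1}\,\mathbb P(1+L\le x)\,dx\le C\int_0^\infty x^{-\gamma-1}\Big(1\wedge\frac xS\Big)dx\le CS^{-\gamma}.\tag{6.9}$$
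This proves Theorem 3.1. $\square$

### 6.5 Proof of Theorem 3.2

Let $J$ be given by Proposition 2.4, with left endpoint $x_J$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$. For an integer $D\ge32$ and $\omega\in\{0,1\}^D$, put
$$h_\omega(x)=c_*D^{-s}\sum_{j=1}^D\omega_j\,\varphi\Big(\frac{D(x-x_J)}{|J|}-j+1\Big),\qquad b_\omega(x)=-\mu x+h_\omega(x).\tag{6.10}$$
Since $B>\mu$ and $s\ge1$, all the $b_\omega$ belong to $\mathcal B_s$ if $c_*$ is small enough, independently of $D$.

Let $\omega$ be uniform on the set $\Omega$ of Lemma 7.2. Distinct elements of $\Omega$ satisfy $\|b_\omega-b_{\omega'}\|^2\ge cD^{-2s}$. Let $\mathcal I$ be the mutual information between $\omega$ and the data. If $\mathcal I\le D/50$, then Lemma 7.2, applied to the minimum distance test, shows that every estimator has maximal risk at least $cD^{-2s}$.

The law of $N$ does not depend on $\omega$. Given $N$, Girsanov's theorem applies because $h_\omega$ is bounded. With Propositions 2.4 and 2.3(i), it gives
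$$\mathcal I\le\max_\omega\mathrm{KL}(\mathbb P_{b_\omega},\mathbb P_{b_0})\le CD^{-2s}\max_\omega\mathbb E_{b_\omega}\int_0^T\mathbf 1_J(X_t)\,dt\le CD^{-2s}S.$$
Take $D=\lceil C_1S^{1/(2s+1)}\rceil$ with $C_1$ large. $\square$

### 6.6 Proof of Theorem 3.4

Use the hypotheses (6.10). Now $X_0$ also carries information:
$$\mathcal I=I(\omega;X_0\mid N)+I\big(\omega;(X_t)_{0\le t\le T}\mid N,X_0\big).$$

*The second term.* The stationary Hawkes process contains the process with empty history. Divide Proposition 2.3(i) by the horizon and let the horizon tend to infinity. In the stationary regime this gives
$$\mathbb P(\bar N(t,t+r]=0)\le Cr^{-\kappa}(1-\rho)^\kappa.$$
By Girsanov's theorem and Proposition 2.4, the second term is at most $CD^{-2s}(1+T(1-\rho)^\kappa)$.

*The first term.* The mean jump rate is $\xi^\top(I-\rho H)^{-1}\mathbf 1\le C/(1-\rho)$. Inequality (6.7) remains valid when $G$ includes the whole past. Apply it with $t=0$, truncate $V$ at a fixed level, let $t'\to-\infty$, and then remove the truncation. We get $\mathbb EV(X_0)\le C/(1-\rho)$.

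Let $\ell$ be the minimum of $1$ and the time elapsed at $0$ since the last jump. Then $\mathbb P(\ell\le x)\le Cx/(1-\rho)$ for $x<1$. By Lemma 7.1(ii), the density of $X_0$ given $(N,\omega)$ is at most $C\ell^{-1/2}$. Comparing it with the Cauchy density $1/(\pi V^2)$ gives
$$I(\omega;X_0\mid N)\le\mathbb E\log\big(C\ell^{-1/2}V(X_0)^2\big)\le C\log\frac e{1-\rho}.$$

Both terms are at most $D/100$ if $C_1$ is large and
$$D=\Big\lceil C_1\Big(T(1-\rho)^\kappa+\log^{2s+1}\frac e{1-\rho}\Big)^{1/(2s+1)}\Big\rceil.$$
We conclude as in Section 6.5. $\square$

### 6.7 Proof of Theorem 4.1

Put $\varsigma_t=(-1)^{\bar N_t}$ and $\tilde X_t=\varsigma_tX_t$. Given $N$, observing $X$ is equivalent to observing $\tilde X$. Between jumps,
$$d\tilde X_t=\varsigma_tb(\varsigma_t\tilde X_t)\,dt+d\tilde W_t$$
for a Brownian motion $\tilde W$. At a jump, $\tilde X$ moves from $x$ to $-g(x)$. This map is the identity on $[-3,3]$ and never increases $|x|$.

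**Proof of (i).** We first check (D1) and (D2) for every selection. Jumps do not increase $V$, so (6.7) holds without the term $a_1G_t$. This gives (D1).

For (D2), suppose that $|X_{i-1}|\le R$. While $2<|X|<R+1$, we have $d|X|\le C_R\,dt+dW'$ for a Brownian motion $W'$. Hence, with probability bounded below, $|X|\le2$ at some time in $[i-1,i-\frac34]$. From the first such time, apply Lemma 7.1(i) to $\tilde X$ killed on leaving $(-3,3)$. This gives (D2).

Now select the integers $i$ with $\bar N(i-1,i]<\nu$. For each of them, $[i-\frac12,i]$ contains at least $\nu$ sampling intervals without a jump. We keep the first $\nu$, so Lemma 6.3 applies.

At $\rho=1$ we have $\mathbb E[v\cdot\lambda_t]=(1+\alpha t)\,\xi\cdot v$. By Markov's inequality, the integer $i$ is rejected with probability at most $Ci\Delta$. If $2k\le T$ and $L<k$, then more than $k$ of the first $2k$ integers are rejected, an event of probability at most $Ck\Delta$. Thus, for all $k\ge1$,
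$$\mathbb P(L<k)\le Ck(\Delta+1/T).$$
The computation (6.9) proves (i).

**Proof of (ii).** Fix $K\ge1$. Replacing $\Delta$ by $\Delta/\lfloor T\Delta/K\rfloor$ only adds observations. So we may assume that $K\le T\Delta\le2K$, with $T\to\infty$.

Take $J=[0,1]$ in (6.10), and use the drifts $-\mu x+h(x)$ with $h(x)=h_\omega(|x|)$. They belong to $\mathcal B_s$ for small $c_*$. As $h$ is even, the drift of $\tilde X$ is $-\mu\tilde X_t+\varsigma_th(\tilde X_t)$.

Modify $\tilde X$ by suppressing its jumps in every sampling interval that starts in $[-2,2]$. The path changes only if it reaches $\pm3$ during such an interval. This has probability at most $Cne^{-c/\Delta}=o(1)$.

For the modified process, given $N$, we bound the Kullback divergence between the laws of the sampled chain under $h$ and under $0$. By the chain rule, it suffices to treat one step at a time.

*Steps starting at $x\in[-2,2]$.* Shift the step to $[0,\Delta]$ and put
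$$\Sigma(t)=\int_0^t\varsigma_r\,dr,\qquad e(t)=h(x)\big(\Sigma(t)-t\Sigma(\Delta)/\Delta\big).$$
The process $\tilde X-e$ has the same endpoints as $\tilde X$. Its drift differs from $-\mu(\tilde X-e)$ by
$$-\mu e(t)+\varsigma_t\big(h(\tilde X_t)-h(x)\big)+h(x)\Sigma(\Delta)/\Delta .$$
Here $|e|\le C\Delta$, the function $h$ is uniformly Lipschitz, and $|h|\le CD^{-s}$. By Girsanov's theorem, the divergence for this step is at most
$$C\big(\Delta^2+D^{-2s}\Sigma(\Delta)^2/\Delta\big).$$

*Other steps.* Girsanov's theorem bounds the divergence by $C\Delta$ times the probability that the step meets $A$. Each step that starts outside $[-2,2]$ and meets $A$ is preceded by a new upcrossing of $[1,4]$ by $\tilde X^2$.

The process $\tilde X_t^2-Ct$ is a supermartingale. Doob's upcrossing argument therefore bounds the expected number of upcrossings by $CT$. These steps contribute at most $CT\Delta$ in total.

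*Summation.* With $\Sigma_k=\int_{k\Delta}^{(k+1)\Delta}\varsigma_t\,dt$, we have shown that
$$\mathcal I\le C\Big(K+\frac{D^{-2s}}{\Delta}\sum_{k=0}^{n-1}\mathbb E\Sigma_k^2\Big).$$
Given the points pending at time $t$, their families and the families of later immigrants are independent. Let $r\le\Delta$, with $\Delta$ small. The family of one pending point puts an odd number of points in $(t,t+r]$ with probability between $cr$ and $\alpha r\le1/2$. For the lower bound, let the point occur in this interval and have no children.

Put $\kappa'=\min(\kappa,1/2)$. Lemma 6.1 gives
$$|\mathbb E\,\varsigma_t\varsigma_{t+r}|\le\mathbb E(1-2cr)^{Q_t}\le C(1+rt)^{-\kappa}\le C(rt)^{-\kappa'}.$$
Consequently
$$\frac1\Delta\sum_k\mathbb E\Sigma_k^2\le\frac C\Delta\int_0^T\!\!\int_0^\Delta(rt)^{-\kappa'}dr\,dt\le CTK^{-\kappa'}.$$

Take $D=\lceil C_1(TK^{-\kappa'})^{1/(2s+1)}\rceil$ with $C_1$ large. Then $D\to\infty$, so eventually $\mathcal I\le D/50$. In the unmodified model, every test therefore errs with probability at least $1/2-o(1)$. Hence
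$$\liminf T^\gamma\mathcal R\ge cK^{\kappa'\gamma},$$
with $c$ independent of $K$. Letting $K\to\infty$ proves the first claim.

For the empirical norm, apply Lemma 6.2 on the original grid, selecting all the integers in $[1,T]$. Then $\nu L\ge cn$. Each bump in (6.10) has absolute value at least $cD^{-s}$ on an interval of length $c/D$, and this length eventually exceeds $L^{-3/4}$. So, with probability tending to one, all pairs of hypotheses are separated by at least $cD^{-2s}$ in $\|\cdot\|_n^2$. The minimum distance test for this norm gives the same conclusion. $\square$

## 7 Appendix: theoretical results

**Lemma 7.1.** Let $\sigma$ satisfy Assumption 2.1, and let $dZ_t=\bar b(t,Z_t)dt+\sigma(Z_t)dW_t$ with $Z_0=x$.

(i) (Aronson, 1968, interior lower bound for the Green function.) Let $0<R'<R$, and let $\bar b$ be measurable with $|\bar b|\le K$ on $[0,1]\times[-R,R]$. There is $c=c(K,R,R',\sigma)>0$ such that, for $|x|\le R'$, $t\in[1/4,1]$ and intervals $I\subset[-R',R']$,
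$$\mathbb P\Big(Z_t\in I,\ \sup_{r\le t}|Z_r|<R\Big)\ge c|I|.$$

(ii) (Delarue and Menozzi, 2010, Theorem 1.1.) Let $\bar b(t,\cdot)=b$ be $B$-Lipschitz with $|b(0)|\le B$. For $t\in(0,1]$, the variable $Z_t$ has a density bounded by $C(B,\sigma)t^{-1/2}$, uniformly in $x$.

**Lemma 7.2** (Varshamov–Gilbert bound and Fano's inequality; see Tsybakov, 2009, Chapter 2). For $D\ge32$ there is a set $\Omega\subset\{0,1\}^D$ with $|\Omega|\ge2^{D/8}$ whose distinct elements differ in at least $D/8$ coordinates. Let $\omega$ be uniform on $\Omega$, with mutual information $\mathcal I$ with the data. Then every estimator of $\omega$ errs with probability at least $1-(\mathcal I+\log2)/\log|\Omega|$. This is at least $1/2$ when $\mathcal I\le D/50$.
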